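# The price of unknown distributions in change localization with conformal $p$-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal $p$-values give confidence sets for a changepoint that are valid for all pre- and post-change distributions. Bounds on the size of these sets, however, assume a separation condition or an informative score. We prove a bound that holds for every pair of distributions. Suppose an oracle that knows both distributions can turn $n$ conformal $p$-values into a nontrivial confidence set of expected size $m$. Then a single distribution-free, polynomial-time procedure, run on $\lambda n$ observations with $\lambda\ge1$, has expected size at most
$$m+\frac{m^{3/2}}{\lambda}+\frac{m^2}{\lambda^3}$$
up to logarithmic factors. All three terms are necessary, even for procedures that see the raw data. In particular, at equal sample sizes, ignorance of the distributions can square the size of the set and can do no worse. The main tool is an upper bound on the information carried by the ranks of two arbitrary samples.

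## 1. Introduction

Suppose $X_1,\dots,X_\tau$ are drawn from a distribution $R$ and $X_{\tau+1},\dots,X_n$ from a distribution $Q$. To localize the change is to report a set of indices that contains $\tau$ with probability at least $1-\alpha$. Dandapanthula and Ramdas (2025) showed that conformal $p$-values yield such sets without knowledge of $R$ or $Q$. Bhattacharyya and Ramdas (2025) then asked how the $p$-values behave after a change, how large the resulting sets are, and whether one can approach an oracle that knows $R$ and $Q$.

Since $R$ and $Q$ may be arbitrarily close, no useful absolute bound on the size holds for all pairs. We therefore compare, pair by pair, with the best possible use of the conformal $p$-values. We determine, up to logarithmic factors, how closely one procedure can follow this benchmark for all pairs at once.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for cardinality or length. TV and KL denote total variation distance and Kullback–Leibler divergence. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $\alpha,\kappa,\delta$ below, and never on $R$ or $Q$. Throughout,
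$$\Phi(m,\lambda)=m+m^{3/2}/\lambda+m^2/\lambda^3 .$$

### 1.1 Distribution-free localization and the oracle benchmark

The observations are real numbers. Data in any other space are first passed through a fixed score function. With independent uniform variables $\xi_i$, the conformal $p$-values are
$$p_i=\frac{\#\{l\le i:X_l<X_i\}+\xi_i\,\#\{l\le i:X_l=X_i\}}{i}.$$
The integers $\lceil ip_i\rceil$ encode the ranks of the sample, with ties broken at random, and the rest is independent noise. So a randomized function of the $p$-values is the same thing as a randomized function of the ranks.

**Assumption 1 (for coverage).** The segments before and after $\tau$ are independent, and each is exchangeable.

A confidence set is *distribution-free* if it covers $\tau$ with probability at least $1-\alpha$ whenever Assumption 1 holds.

**Assumption 2 (for size).** The observations are independent, with arbitrary laws $R$ and $Q$ before and after the change. At sample size $n$ the change occurs at $\tau_n=\lfloor\kappa n\rfloor\ge1$, for a fixed $\kappa\in(0,1)$.

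Let $P_{n,t}$ be the law of $(p_1,\dots,p_n)$ when the change from $R$ to $Q$ occurs at $t$. The *oracle size* is
$$m_n(R,Q)=\inf\big\{\mathbb E_{P_{n,\tau_n}}|\mathcal C| \;:\; P_{n,t}(t\in\mathcal C)\ge1-\alpha\text{ for all }t\in[n-1]\big\},$$
where $\mathcal C$ ranges over randomized functions of the $p$-values. The oracle may be designed with knowledge of $R$, $Q$ and $\tau_n$, and it needs coverage only for this one pair.

The oracle cannot also be allowed to choose its score. If $R$ and $Q$ live on disjoint, randomly interleaved and very fine sets, the likelihood ratio reveals $\tau$ exactly. To anyone who does not know the sets, the data are arbitrarily close to i.i.d.

### 1.2 Related Works

**Conformal localization.** Bhattacharyya and Ramdas (2025) analyze the matrix of conformal $p$-values (MCP) algorithm and state an $n^{1/4}$ localization rate. We do not use that result. It rests on their Theorem 4, which cannot hold as stated, because $n^{1/4}$ post-change $p$-values move the empirical distribution function by only $O(n^{-3/4})$.

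Hore and Ramdas (2026a) introduce a general permutation framework, and prove that the relative size vanishes if the likelihood ratio is estimated consistently. Hore and Ramdas (2026b) bound the size through the signal-to-noise ratio of a given score, with a matching lower bound when the laws are known. We borrow their interlaced sample splitting. Peng et al. (2026) use rank scores and treat consistency for ordered alternatives. Bhattacharyya and Ramdas (2026) obtain asymptotically optimal delays in the sequential problem.

**Nonparametric rates.** Dümbgen (1991) and Madrid Padilla et al. (2021) give rates in terms of the Kolmogorov distance or similar seminorms. Such rates can miss most of the information in the ranks. The pairs in Section 4 have Kolmogorov distance $O(\log n/n)$, yet their oracle size can be as small as $O(\log n)$.

**Competitive analysis.** Rank tests tailored to one alternative go back to Hoeffding (1951). The idea of competing with an oracle that knows the distributions but obeys a symmetry is taken from Acharya et al. (2011, 2012), who study testing and classification on discrete alphabets. Diakonikolas, Kane and Nikishkin (2015) bound the information in the order of two samples for a particular hard family. We need such a bound for every pair.

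### 1.3 Our Contributions

- We bound the information in the conformal $p$-values by an explicit multiscale functional of $(R,Q)$, with no regularity assumptions (Theorem 2).
- We construct a distribution-free confidence set of size at most $\Phi(m_n,\lambda)$, up to logarithms, on $\lambda n$ observations (Theorem 3 and Corollary 4). It also yields a point estimator and a test of a candidate changepoint.
- We prove a matching lower bound in all three regimes (Theorem 5).

**Structure of the paper.** Section 2 studies the $p$-values, Section 3 gives the algorithm, and Section 4 gives the lower bound. All proofs are in Appendix A.

## 2. Information in conformal $p$-values under distribution change

Fix $\nu>0$. Apply the randomized probability integral transform of $(R+Q)/2$ to the data and multiply by $\nu$. This preserves the law of the ranks. We may therefore assume that $R$ and $Q$ have densities $(1+f)/\nu$ and $(1-f)/\nu$ on $[0,\nu]$, where $|f|\le1$. Set $f=0$ elsewhere, and write $\Delta(I)=\int_If$ and $\Delta(x)=\Delta([0,x])$.

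A *labelled sample of rate $\gamma$* is a Poisson process of rate $\gamma$ on $[0,\nu]$ in which a point $x$ carries an independent label $y\in\{\pm1\}$ of mean $f(x)$. Equivalently, it consists of Poisson$(\gamma\nu/2)$ draws from $R$ labelled $+1$ and, independently, Poisson$(\gamma\nu/2)$ draws from $Q$ labelled $-1$. Its *word* is the list of labels read from left to right.

Let $D$ be the KL divergence of the law of the word at rate 1 from its law when $f=0$. Any ability to localize forces $D$ to be large.

**Proposition 1.** *Fix $\delta\in(0,1)$. There is $C_1\ge1$ such that, if $\nu\ge C_1n$ and*
$$\mathrm{TV}(P_{n,t},P_{n,t+j})\ge\delta\quad\text{for some }1\le t<t+j\le n-1,\tag{1}$$
*then $D\gtrsim\nu/j$.*

Next we identify the structure in $f$ that a large $D$ requires. Let $W$ be the least power of two with $W\ge\nu$. For each *scale* $w\in\{1,2,4,\dots,W\}$ and integer $k\ge0$, put
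$$\mu_w(x)=\frac1{w^3}\int_0^w\Delta([x,x+s])^2\,ds,\qquad \eta_{w,k}=\int_{kw^2}^{(k+1)w^2}\mu_w(x)\,dx .$$
Thus $\eta_{w,k}$ is the energy of $f$, seen at resolution $w$, in a *tile* of length $w^2$. With $\varphi(x)=\min(x,x^2)$, define
$$\mathcal V=\sum_w\sum_k\varphi(\eta_{w,k}).$$

**Theorem 2.** *There are absolute constants $C,\nu_0$ such that, for all $\nu\ge\nu_0$ and all measurable $f$ with $|f|\le1$,*
$$D\le C\big(\log^5\nu+\mathcal V\log^{23}\nu\big).$$

The tile length has a simple explanation. After $w^2$ steps along the word, the position is uncertain by about $w$, so structure at scale $w$ can be read coherently only within one tile. A tile of small energy $\eta$ therefore contributes at most about $\eta^2$ to the ranks, although it would contribute at least about $\eta$ if the positions were observed.

The proof writes a $\chi^2$ divergence as an expectation over two independent random walks, as in the second moment method for directed polymers (Bolthausen, 1989). It controls this expectation with a corrector, in the spirit of Gordin's (1969) martingale approximation.

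## 3. A competitive localization algorithm: description and theoretical properties

The algorithm learns a score from the ranks and then tests each candidate split. An *atom* is a function with values in $\{0,\pm1\}$, together with a half-open interval outside which it vanishes.

Let $\Lambda=\log(2N^2/\alpha)$. A list $v_1,\dots,v_r$ with mean $\bar v$ and mean square $\sigma^2$ is *flagged* if, for some $i<r$,
$$\Big|\sum_{l\le i}(v_l-\bar v)\Big|>\sqrt{2\min(i,r-i)\,\sigma^2\Lambda}+\Lambda .$$

**Algorithm 1.** *Input:* $p_1,\dots,p_N$ and $\alpha$. Start with $\widehat{\mathcal C}=[N-1]$. For each $K\in\{2,4,8,\dots\}$ with $K\le N/2$, do the following.

1. **Split.** Label the odd-indexed observations among the first $K$ by $+1$, and those among the last $K$ by $-1$. From each of these two pools, draw three disjoint random subsamples with independent Poisson$(K/12)$ sizes. Merge them into a *reference*, a *fitting* and a *validation* sample. If a pool runs out, skip this $K$.

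2. **Build a dictionary.** Include the *constant atoms* $\pm\mathbf 1_{[x,x')}$ for all reference points $x<x'$. For each $i=0,\dots,\lceil2\log_2N\rceil$, keep each reference point as a *cut* with probability $2^{-i}$. Consecutive cuts bound *cells*. For any two cuts $x<x'$, include the *histogram atom* on $[x,x')$ whose value on each cell is the sign of the sum of the fitting labels there.

3. **Select a score.** Consider all $h=\sum_{i=1}^M\theta_ia_i$ with $M\ge0$, where the atoms $a_i$ have disjoint intervals and the $\theta_i\in[1/N,1/4]$ are powers of two. Let $\hat h$ maximize
$$\sum_{(x,y)\in\text{validation}}\big(yh(x)-2h(x)^2\big)-6M\log N .$$

4. **Test.** Remove $t$ from $\widehat{\mathcal C}$ if either $(\hat h(X_i))_{i\le t,\ i\text{ even}}$ or $(\hat h(X_i))_{i>t,\ i\text{ even}}$ is flagged.

Every step uses only ranks. Step 3 is a weighted interval scheduling problem, so the running time is polynomial.

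**Theorem 3.** *The set $\widehat{\mathcal C}$ is distribution-free. Moreover, there is an absolute constant $A$ with the following property. Suppose Assumption 2 and (1) hold, and let $N=\lambda n\ge n$. Then, with probability at least $1-1/N$,*
$$|t-\tau_N|\le C\,\Phi(j,\lambda)\log^AN\qquad\text{for all }t\in\widehat{\mathcal C}.$$

The algorithm does not know $n$ or $j$, so the best admissible choice applies. Any element of $\widehat{\mathcal C}$ estimates $\tau_N$ to this accuracy with probability at least $1-\alpha-1/N$. Rejecting "$\tau=t$" when $t\notin\widehat{\mathcal C}$ gives a level-$\alpha$ test with power at least $1-1/N$ beyond this distance.

**Corollary 4 (oracle inequality).** *Under Assumption 2, let $m=m_n(R,Q)\le(1-\alpha)n/4$ and $N=\lambda n\ge n$. Then*
$$\mathbb E|\widehat{\mathcal C}|\le C\,\Phi(m,\lambda)\log^AN .$$
*For $N=n$, the bound $\mathbb E|\widehat{\mathcal C}|\le C\,m_n(R,Q)^2\log^An$ holds for every pair $(R,Q)$.*

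Each term of $\Phi$ corresponds to one way of using the energy that Theorem 2 provides.

| Sample size ratio | Dominant term | Atoms used |
|---|---|---|
| $1\le\lambda\le m^{1/4}$ | $m^2/\lambda^3$ | one global histogram, since the informative tiles cannot be found |
| $m^{1/4}\le\lambda\le m^{1/2}$ | $m^{3/2}/\lambda$ | one noisy histogram per informative tile |
| $\lambda\ge m^{1/2}$ | $m$ | individually significant intervals |

Up to logarithms, $\lambda=m^{1/4}$ recovers the oracle's relative size $m/n$, and $\lambda=m^{1/2}$ recovers its absolute size $m$.

## 4. Optimality of the three rates

**Theorem 5.** *Let $C\log n\le m\le n$ and $N=\lambda n\ge n$. Let $\mathcal C$ be any distribution-free confidence set computed from the raw data $X_1,\dots,X_N$. Then there are $R,Q$ with $m_n(R,Q)\le m$ for which, under Assumption 2,*
$$\mathbb E|\mathcal C|\ge c\,\min\Big\{N,\ \frac{\Phi(m,\lambda)}{\log^5n}\Big\}.$$
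*The oracle set of size at most $m$ can itself be taken to be distribution-free.*

Hence, for $C\log n\le m\le(1-\alpha)n/4$ and up to powers of $\log N$,
$$\inf_{\mathcal C\text{ distribution-free}}\ \ \sup_{(R,Q):\,m_n(R,Q)\le m}\mathbb E|\mathcal C|\quad\text{is of order}\quad\min\Big\{N,\ m+\frac{m^{3/2}}\lambda+\frac{m^2}{\lambda^3}\Big\}.$$
Because the oracle in Theorem 5 is distribution-free, the loss is caused by not knowing $R$ and $Q$, rather than by the coverage requirement.

The hard pairs consist of short packets of random signs. The oracle finds each packet among the ranks by matching its known pattern. A procedure that does not know the patterns is limited by a mixture argument of the kind used by Ingster and Suslina (2003) and Gerber and Polyanskiy (2024).

## 5. Conclusion

One distribution-free procedure converts whatever the conformal $p$-values reveal about a change into a confidence set, and its loss against the oracle is optimal in the worst case. The result fixes the polynomial rates only. Our proof gives $A=100$, which we have not optimized, so it does not establish practical performance at moderate sample sizes. The size bounds also concern a single change at a fixed fraction of the sample.

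## Appendix A. Auxiliary lemmas and proofs of results

### A.1 Proof of Proposition 1

Let $p=Bj/\nu$ for a large constant $B$, and take $C_1\ge2B$. Hide each letter of the word independently with probability $1/2$. Give a hidden letter $y$ the mark $\oplus$ with probability $p(1+y)$, the mark $\ominus$ with probability $p(1-y)$, and otherwise no mark.

Let $\mathbb A$ be the law of the resulting string of visible letters, marks and blanks. Let $\mathbb B$ be its law when each mark instead has probability $p$, whatever the hidden letter.

Reveal the length, the hidden set and the visible letters, and then reveal the marks from left to right. If $\bar y_i$ is the current conditional mean of the next hidden letter, its mark contributes at most $2p\,\mathbb E\bar y_i^2$ to $\mathrm{KL}(\mathbb A\|\mathbb B)$. By Jensen's inequality, $\mathbb E\bar y_i^2$ can only increase if we condition on the earlier hidden letters instead of their marks. Pinsker's inequality and the chain rule bound the sum of these larger quantities by $2D$. Hence
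$$\mathrm{KL}(\mathbb A\|\mathbb B)\le4pD,\qquad \mathrm{TV}(\mathbb A,\mathbb B)\le\sqrt{2pD}.$$

Under $\mathbb A$, the visible $+$ and $-$ letters come from Poisson$(\nu/4)$ samples of $R$ and $Q$. The $\oplus$ and $\ominus$ marks come from Poisson$(Bj/2)$ samples of $R$ and $Q$. These four samples are independent.

Draw at random, without replacement, $t$ visible $+$ letters, then $j$ marks $\oplus$, then $n-t-j$ visible $-$ letters, and report their ranks. For large $B$ and $C_1$, this reproduces $P_{n,t+j}$ within total variation $\delta/4$. Using $\ominus$ instead reproduces $P_{n,t}$ within $\delta/4$. Under $\mathbb B$ the two outputs have the same law. Therefore $\delta\le\delta/2+2\sqrt{2pD}$, which gives $D\gtrsim\nu/j$. ∎

### A.2 A local information bound

In A.2 and A.3, $L=\log\nu$ is large and $\rho=L^{-4}$.

**Lemma A.1.** *Suppose $f$ vanishes outside $[0,\ell]$, where $\ell\le\nu$, and*
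$$\Delta(I)^2\le\rho\max(1,|I|)\quad\text{for all intervals }I.\tag{2}$$
*Then the word of the points in $[0,\ell]$ has divergence $\lesssim L^5(1+\Sigma)$ from its law under $f=0$, where $\Sigma=\sum_{w,k}\eta_{w,k}^2$.*

**Proof.** *Step 1: the corrector.* Let $Th(x)=\int_0^\infty e^{-s}h(x+s)\,ds$. Then $(Th)'=Th-h$, and this equals $T(h')$ when $h$ is Lipschitz. The kernel of $T^l$ is the Gamma density $\pi_l(s)=s^{l-1}e^{-s}/(l-1)!$, which satisfies
$$\sum_{l\ge1}\pi_l=1,\qquad l\pi_{l+1}(s)=s\pi_l(s),\qquad\int\frac{(\pi_l')^2}{\pi_l}=\frac1{l-2}\quad(l\ge3).\tag{3}$$
For $x,x'\ge0$, put $u_l=T^lf$, $g=u_1$ and
$$\psi(x,x')=\sum_{l\ge1}u_l(x)u_l(x')=g(x)g(x')+\psi_2(x,x').$$
The terms vanish beyond $\ell$ and decay superexponentially in $l$, which justifies the termwise operations below.

For a sequence $v=(v_l)_{l\ge1}$, extended by zero, let $(\nabla v)_l=v_l-v_{l-1}$. Let $\|v\|$ be its $\ell^2$ norm, and set
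$$\|v\|_*^2=\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\vartheta}|\,|\hat v(\vartheta)|^2\,d\vartheta .$$
By Parseval and Cauchy–Schwarz,
$$|\langle\nabla v,\tilde v\rangle|\le\|v\|_*\|\tilde v\|_*,\qquad v_1^2\le\|\nabla v\|^2\le2\|v\|_*^2,\qquad\|v\|_*^2\le\|v\|\,\|\nabla v\|\le2\|v\|^2.$$
Define $b(x)=3\|u(x)\|_*^2$. Since $u_l'=(\nabla u)_l$ for $l\ge2$,
$$g^2\le b,\qquad|\partial_x\psi_2|,\ |\partial_{x'}\psi_2|,\ |\partial_x\partial_{x'}\psi_2|\le\sqrt{b(x)b(x')}.\tag{4}$$

*Step 2: the size of $b$.* We claim that
$$b\le\frac1{100},\qquad\psi(0,0)+\sum_{i\ge0}\Big(\int_i^{i+1}b\Big)^2\lesssim L^5(1+\Sigma).\tag{5}$$

Write $U[h](x)=(T^lh(x))_{l\ge1}$ and $k_w(s)=\min(1,w^2/s)$. Every Lipschitz $F$ satisfies
$$\|U[F'](x)\|^2\lesssim\int_0^\infty k_w(s)\big(F'^2+F^2/w^2\big)(x+s)\,ds.\tag{6}$$
Indeed, for $l\le2w^2$ we use $(T^lF')^2\le T^l(F'^2)$, and (3) gives $\sum_{l\le2w^2}\pi_l\lesssim k_w$. For $l>2w^2$, integration by parts and Cauchy–Schwarz give $(T^lF')^2\le T^l(F^2)/(l-2)$, and (3) gives $\sum_{l>2w^2}\pi_l/(l-2)\lesssim k_w/w^2$.

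Fix a smooth probability density $\omega$ supported in $(0,1)$, and let $\Delta_w(x)=\int\omega(s)\Delta(x+ws)\,ds$. Decompose $\Delta=\sum_wF_w$, where
$$F_1=\Delta-\Delta_1,\qquad F_w=\Delta_{w/2}-\Delta_w\quad(1<w<W),\qquad F_W=\Delta_{W/2}.$$
Subtracting $\Delta(x)$ inside the integrals and applying Cauchy–Schwarz gives
$$(F_w^{(i)})^2\lesssim w^{2-2i}\mu_w .$$
This holds for $i=0,1,2$ when $1<w<W$, for $i=0$ when $w=1$, and for $i=1,2$ when $w=W$.

Put $U_w=U[F_w']$, so that $u=\sum_wU_w$, and let $e_w(x)=\int_0^\infty k_w(s)\mu_w(x+s)\,ds$. For $w>1$,
$$\|U_w\|^2\lesssim e_w,\qquad\|\nabla U_w\|^2=(TF_w')^2+\sum_{l\ge2}(T^lF_w'')^2\lesssim T\mu_w+e_w/w^2.$$
For $w<W$, this is (6) applied to $F_w$ and to $F_w'$. For $w=W$, it follows from $\|U[h](x)\|^2\le\int_x^\infty h^2$, because $k_W=1$ on $[0,\nu]$.

For $w=1$, use $TF_1'=TF_1-F_1$ and $T^2F_1'=T^2F_1-TF_1$, and integrate by parts as above when $l\ge3$. Altogether,
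$$\|U_1\|_*^2\lesssim\|U_1\|^2\lesssim\mu_1+e_1,\qquad\|U_w\|_*^4\lesssim e_w\big(T\mu_w+e_w/w^2\big)\quad(w>1).\tag{7}$$

By (2), $\mu_w\le\rho/w$, so $e_w\lesssim\rho wL$ and $\|U_w\|_*^2\lesssim\rho L$. There are $O(L)$ scales, so
$$b\lesssim L\sum_w\|U_w\|_*^2\lesssim\rho L^3=1/L.$$
This proves the first part of (5).

For the second part, let $\bar\eta_{w,k}=\sum_{0\le i\le\nu}\eta_{w,k+i}/(1+i)$. Young's inequality gives $\sum_{w,k}\bar\eta_{w,k}^2\lesssim L^2\Sigma$. On the $k$th tile of scale $w$, both $\sup e_w$ and $\int T\mu_w$ are $\lesssim\bar\eta_{w,k}$. So (7), with Jensen's inequality when $w>1$, gives
$$\sum_i\Big(\int_i^{i+1}\|U_w\|_*^2\Big)^2\lesssim\sum_k\bar\eta_{w,k}^2 .$$
Summing over scales yields $\sum_i(\int_i^{i+1}b)^2\lesssim L^3\cdot L^2\Sigma$. Finally, $\psi(0,0)=\|u(0)\|^2\lesssim L\sum_w(1+\bar\eta_{w,0}^2)$. This proves (5).

*Step 3: one step of two walks.* Let $S=x+E$ and $S'=x'+E'$, where $E,E'$ are independent standard exponentials. Put
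$$V=f(S)f(S'),\qquad Z=\psi(S,S')-\psi(x,x').$$
Since $\mathbb E\psi(S,S')=\psi_2(x,x')$, we have $\mathbb EZ=-g(x)g(x')=-\mathbb EV$. As $0\le1+V\le2$, Taylor's theorem gives
$$\mathbb E[(1+V)e^Z]\le1+\mathbb E[VZ]+\mathbb E[Z^2e^{|Z|}].$$
Let $\beta(x)=b(x)+\int_0^\infty e^{-s/2}b(x+s)\,ds$. We bound both error terms by $C\beta(x)\beta(x')$.

Set $Y=\sqrt{b(x)}+\sqrt{b(S)}+\int_x^S\sqrt b$, and define $Y'$ likewise. By (4) and (5),
$$|Z|\le YY',\qquad |Z|\le(2+E+E')/100 .$$
Cauchy–Schwarz gives $\mathbb E[Y^2e^{E/100}]\lesssim\beta(x)$. By independence, this bounds the second error term.

For the first, $f=g-g'$ gives $T(fu_l)=gu_l+v_l$, where $v_l=T(gu_l')$. Hence
$$\mathbb E[VZ]=\sum_{l\ge1}\big[(gu_l)(x)\,v_l(x')+v_l(x)\,(gu_l)(x')+v_l(x)v_l(x')\big].$$
The term $l=1$ is at most $3\beta(x)\beta(x')$, because $v_1=(T(g^2)-g^2)/2$. The terms $l\ge2$ sum to
$$g(x)\,\mathbb E[g(S')\partial_{x'}\psi_2(x,S')]+g(x')\,\mathbb E[g(S)\partial_x\psi_2(S,x')]+\mathbb E[g(S)g(S')\partial_x\partial_{x'}\psi_2(S,S')],$$
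which is at most $3\beta(x)\beta(x')$ by (4).

Thus $\mathbb E[(1+V)e^Z]\le1+C'\beta(x)\beta(x')$ for an absolute constant $C'$. Define
$$\Psi(x,x')=e^{\psi(x,x')}\big(1+C'\beta(x)\beta(x')\big),\qquad\tilde\beta(x)=\int_0^\infty e^{-s/2}\beta(x+s)\,ds\le1 .$$
Since $\mathbb E[e^{|Z|}\beta(S)\beta(S')]\lesssim\tilde\beta(x)\tilde\beta(x')$, we obtain
$$\mathbb E[(1+V)\Psi(S,S')]\le\Psi(x,x')\exp\big(C\tilde\beta(x)^2+C\tilde\beta(x')^2\big).\tag{8}$$
Also $\tilde\beta(x)\lesssim\int_0^\infty e^{-s/4}b(x+s)\,ds$, so (5) gives $\int_0^\infty\tilde\beta^2\lesssim L^5(1+\Sigma)$.

*Step 4: the divergence.* Extend the labelled process to $[0,\infty)$, with points $S_1<S_2<\cdots$ and labels $y_i$. Put $S_0=0$ and $i_0=\lceil4\nu\rceil$. Let $\mathcal G$ be the event
$$S_{i_0}>\ell\quad\text{and}\quad\sum_{i\ge0}\tilde\beta(S_i)^2\le2\int_0^\infty\tilde\beta^2+3L .$$
Campbell's exponential formula and a Poisson tail bound give $\mathbb P(\mathcal G^c)\lesssim\nu^{-3}$.

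Let $(S_i')$ be an independent copy of $(S_i)$, with corresponding event $\mathcal G'$. Given $\mathcal G$, the $\chi^2$ divergence of $(y_1,\dots,y_{i_0})$ from fair coins satisfies
$$1+\chi^2=\mathbb E\Big[\prod_{i\le i_0}\big(1+f(S_i)f(S_i')\big)\ \Big|\ \mathcal G\cap\mathcal G'\Big].$$
By (8), the process
$$\Psi(S_r,S_r')\prod_{1\le i\le r}\big(1+f(S_i)f(S_i')\big)\exp\Big(-C\sum_{i<r}\big(\tilde\beta(S_i)^2+\tilde\beta(S_i')^2\big)\Big)$$
is a nonnegative supermartingale in $r$. On $\mathcal G\cap\mathcal G'$ we have $\Psi(S_{i_0},S'_{i_0})=1$. Hence $\log(1+\chi^2)\lesssim L^5(1+\Sigma)$.

By convexity, the unconditional KL divergence of $(y_1,\dots,y_{i_0})$ is at most $\log(1+\chi^2)+i_0\mathbb P(\mathcal G^c)$. Let $M$ be the number of points in $[0,\ell]$. Conditioning on $M$ adds at most its entropy, which is $O(L)$. Letters beyond position $i_0$ add at most $\mathbb E(M-i_0)_+=O(1)$. ∎

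### A.3 Proof of Theorem 2

The function $\varphi$ is superadditive, and $\varphi(2x)\le4\varphi(x)$. An interval of length at most $w^2$ has at least half of its $\mu_w$-mass in one tile. So any nonoverlapping intervals $I_i\subset[0,\nu]$ of length at most $w^2$ satisfy
$$\sum_i\varphi\Big(\int_{I_i}\mu_w\Big)\le4\sum_k\varphi(\eta_{w,k}).\tag{9}$$

Call an interval $J$ *quiet* if $\int_I\mu_w\le L^{-9}$ for every scale $w$ and every interval $I\subset J$ with $|I|\le w^2$. Partition $[0,\nu]$ from left to right into maximal quiet intervals. By continuity, each of them except the last contains an $I$ that attains equality for some $w$. By (9), there are at most $1+4L^{18}\mathcal V$ intervals in the partition.

We check that (2) holds inside a quiet $J$. Otherwise, take a shortest closed $I\subset J$ with $\Delta(I)^2\ge\rho\max(1,|I|)$.

- If $|I|\ge16$, move each endpoint inward by at most $|I|/16$. By minimality, the resulting interval has $|\Delta|\ge\frac12\sqrt{\rho|I|}$. Hence $\int_I\mu_w\gtrsim\rho$ for the scale $w\in[|I|,2|I|)$.
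- If $|I|<16$, move each endpoint inward by at most $\sqrt\rho/4$. Since $|f|\le1$, the resulting interval has $|\Delta|\ge\sqrt\rho/2$. Hence $\int_I\mu_{16}\gtrsim\rho^2$.

Both cases contradict quietness, since $\rho^2=L^{-8}$.

So Lemma A.1 applies to a translate of $f\mathbf 1_J$. Within $J$, the function $\mu_w$ computed from $f\mathbf 1_J$ agrees with the original one, except on the last stretch of length $w$, where it is at most $\rho/w$. The quantity $\Sigma$ for $J$ is therefore at most
$$2\sum_{w,I}\varphi\Big(\int_I\mu_w\Big)+O(L\rho^2),$$
where $I$ runs over the translated tiles intersected with $J$.

The full word is the concatenation of the independent words of the intervals $J$. Data processing and (9) now give $D\lesssim L^5(1+L^{18}\mathcal V)$. ∎

### A.4 From atoms to confidence sets

In A.4–A.6, $L=\log N$. For the size bounds we may assume that $N$ is large.

Let $K$ be the largest power of two not exceeding $\min(\tau_N,N-\tau_N)$, so that $K\asymp N$. Outside an event of probability $e^{-cN}$, the three samples of Step 1 agree with independent labelled samples of rate $\gamma=K/(6\nu)$.

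The *value* of an atom $a$ with interval $I$ is $\gamma(\int fa)_+^2/|I|$. A *certificate of strength $G$* is a nonempty family of dictionary atoms with disjoint intervals, each of value at least $768L$, whose values sum to $G$.

**Lemma A.2.** *Run Algorithm 1 with any dictionary of at most $N^3$ atoms built from the reference and fitting samples. Outside an event of probability $O(N^{-2})$, if the dictionary contains a certificate of strength $G$, then every $t\in\widehat{\mathcal C}$ satisfies $|t-\tau_N|\lesssim NL/G$.*

**Proof.** Condition on the dictionary. For $|h|\le1/4$ and $z=yh-2h^2$,
$$e^z-1\le yh-h^2/2,\qquad e^{-z}-1\le-yh+4h^2 .$$
There are at most $N^{4M}$ scores with $M$ atoms. Apply Campbell's formula, Markov's inequality and a union bound. With probability $1-O(N^{-2})$, the objective in Step 3 lies, for every $h$, between
$$\gamma\int(fh-4h^2)-12ML\qquad\text{and}\qquad\gamma\int(fh-h^2/2).$$

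Give each atom $a$ of the certificate a dyadic weight between $\int fa/(16|I|)$ and $\int fa/(8|I|)$. This weight is at least $1/N$, because $\gamma|I|\le N$ and the value is at least $768L$. The atom then contributes at least $1/64$ of its value to the lower bound. Therefore
$$\gamma\int(f\hat h-\hat h^2/2)\ge G/64 .$$
Put $\Gamma=\nu^{-1}\int f\hat h\ge G/(64N)$. The means of $\hat h$ under $R$ and $Q$ differ by $2\Gamma$, and both second moments are at most $4\Gamma$.

Let $t-\tau_N\ge CNL/G$, and note that $G\le N$. The left list in Step 4 has $i_1$ entries from $R$ followed by $i_2$ entries from $Q$, with $i=\min(i_1,i_2)\gtrsim t-\tau_N$. So $i\Gamma$ is at least a large multiple of $L$. By Bernstein's inequality, with probability $1-O(N^{-3})$ the two sample means differ by at least $\Gamma$, and $\sigma^2\le8\Gamma$.

The centred partial sum at $i_1$ is then at least $i\Gamma/2$. This exceeds $\sqrt{16i\Gamma\Lambda}+\Lambda$, so $t$ is removed. The case $t<\tau_N$ is symmetric, and a union bound over $t$ finishes the proof. ∎

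### A.5 Finding atoms of large value

Assume $\gamma\gtrsim1$, fix a scale $w$, and let $\varrho=L^3/\gamma$. Call an interval $I$ of length at most $w$ *strong* if $\Delta(I)^2>\varrho w$, and *weak* otherwise. Split the integral defining $\mu_w$ accordingly, as $\mu_w=\mu^{\rm st}+\mu^{\rm wk}$. Here "with high probability" means with probability $1-O(N^{-10})$.

**Lemma A.3.** *If $\int_0^\nu\mu^{\rm st}>0$, then with high probability there is a certificate of strength $\gtrsim\gamma\int_0^\nu\mu^{\rm st}$.*

**Proof.** With high probability, every subinterval of $[0,\nu]$ of length $L^2/\gamma$ contains a reference point. A strong $I$ has $|\Delta(I)|>\varrho$, because $|\Delta(I)|\le w$. Shrinking $I$ to its extreme reference points therefore keeps at least half of $|\Delta(I)|$. This gives a constant atom of value at least $\gamma\Delta(I)^2/(4w)\ge L^3/4$.

In each window $[iw,(i+1)w)$ where a strong interval starts, choose one for which $\Delta(I)^2$ is at least half the supremum. The integral of $\mu^{\rm st}$ over the window is at most $2\Delta(I)^2/w$. Intervals chosen from windows of the same parity do not overlap, and we keep the better parity. ∎

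**Lemma A.4.** *Let $I\subset[0,\nu]$ be an interval with $\mathcal E=\int_I\mu^{\rm wk}\ge L^8/\gamma$. With high probability, some histogram atom inside $I$ has value $\gtrsim L^{-4}(\gamma\mathcal E)^2w/|I|$.*

**Proof.** We first record two facts. Let $Z$ be a difference of independent Poisson variables, with mean $d\ge0$ and variance $v\le\sigma_0^2$, where $\sigma_0\ge1$. Then
$$\mathbb P(Z\le0)\le e^{-d^2/(2\sigma_0^2)},\qquad\mathbb E\,\mathrm{sign}\,Z\gtrsim\min(1,d/\sigma_0).\tag{10}$$
The first is Chernoff's bound. For the second, comparing $\mathbb P(Z=i)$ with $\mathbb P(Z=-i)$ gives
$$\mathbb E\,\mathrm{sign}\,Z\ge\mathbb E\tanh(|Z|d/v).$$
If $v\ge1$, the Paley–Zygmund inequality gives $\mathbb P(|Z|\ge\sqrt v/2)\gtrsim1$. If $v<1$, then $\mathbb P(|Z|\ge1)\ge v/e$. In both cases (10) follows.

Use a thinning level whose cuts have rate $r$, with $r\le1/w$ and $r\asymp1/w$. Call a cell $[x,x+s)$ *isolated* if $s\le w$, $[x,x+w]\subset I$, and $[x-w,x+w]$ contains no further cut. Let $Y$ be the sum of $\Delta(J)^2/(\varrho w)$ over weak isolated cells $J$. Since $\mu^{\rm wk}\le\varrho/w$, the Mecke formula gives
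$$\mathbb EY\ge e^{-2}r^2w^2(\mathcal E-\varrho)/\varrho\gtrsim\mathcal E/\varrho\ge L^5 .$$

At most one isolated cell starts in each window $[iw,(i+1)w)$. The contributions of the windows thus lie in $[0,1]$, and they are independent within each residue class modulo 3. By Chernoff's bound, with high probability the weak cells in $I$ satisfy $\sum\Delta(J)^2\gtrsim w\mathcal E$. With high probability, all cells also have length at most $L^2/r$. Condition on such cuts.

The label sum $Z_J$ in a cell $J$ has mean $\gamma\Delta(J)$ and variance at most $\sigma_0^2=\gamma L^2/r$. For the cells in $I$, put
$$d_J=\frac{\gamma|\Delta(J)|}{L\sigma_0},\qquad\epsilon_J=\mathrm{sign}(Z_J)\,\mathrm{sign}(\Delta(J)),\qquad\Theta=\sum_{d_J\le1}d_J^2 .$$
Weak cells have $d_J\le1$, so $\Theta\gtrsim\gamma\mathcal E/L^4\ge L^4$.

By (10), with high probability $\epsilon_J=1$ whenever $d_J>1$. By (10) and Hoeffding's inequality, with high probability
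$$\sum_{d_J\le1}d_J\epsilon_J\ge c\Theta-L\sqrt\Theta\gtrsim\Theta .$$
So the histogram atom $a$ between the first and last cuts in $I$ satisfies $\gamma\int fa\gtrsim L\sigma_0\Theta$. Its value is $\gtrsim L^4\Theta^2/(r|I|)$, which proves the claim. ∎

### A.6 Proofs of Theorem 3 and Corollary 4

**Coverage.** Break ties by attaching independent uniform variables to the observations. Condition on the odd-indexed data and on the algorithm's randomness, which fixes every $\hat h$. At $t=\tau$, both lists in Step 4 are exchangeable. Bernstein's inequality remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4), so each partial sum exceeds its threshold with probability at most $2e^{-\Lambda}$. There are at most $N^2$ partial sums in total. Hence $\tau$ is removed with probability at most $\alpha$.

**Size.** If $\lambda<L^6$ and $j>n/L^6$, then $N\le jL^{12}$ and there is nothing to prove. Otherwise take $\nu=C_1n\min(\lambda,L^6)$. Then
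$$\nu/j\ge L^6,\qquad N\asymp\gamma\nu,\qquad\gamma\asymp\max(1,\lambda/L^6).$$
By Proposition 1 and Theorem 2, some scale $w$ has
$$V:=\sum_k\varphi(\eta_{w,k})\gtrsim L^{-24}\nu/j .$$

Let $\mathcal E_k$ be the integral of $\mu^{\rm wk}$ over the $k$th tile, and put $q=\min(w^2,\nu)/w\in[1/2,w]$. At most $2\nu/q^2$ tiles meet $[0,\nu)$, each in a set of length at most $qw$. Call a tile *visible* if $\gamma\mathcal E_k\ge2L^8\sqrt q$.

Since $\varphi(x+y)\le4\varphi(x)+2y$, one of the following three cases holds. Which one holds does not depend on the sample. In each case we bound the radius $\max_{t\in\widehat{\mathcal C}}|t-\tau_N|$ by Lemma A.2.

*Case 1: $\int_0^\nu\mu^{\rm st}\ge V/4$.* Lemma A.3 gives $G\gtrsim\gamma V$, so the radius is $\lesssim L^{25}j$.

*Case 2: the visible tiles satisfy $\sum\varphi(\mathcal E_k)\ge V/16$.* Let $H=\sum_{\rm visible}\mathcal E_k^2$. Then $V\lesssim H$. By Cauchy–Schwarz, also
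$$V\lesssim\sum_{\rm visible}\mathcal E_k\lesssim\sqrt{\nu H}/q .$$
Together these give $H/q\gtrsim V^{3/2}/\sqrt\nu$. Lemma A.4 provides an atom of value $\gtrsim L^{-4}\gamma^2\mathcal E_k^2/q\ge L^{12}$ in every visible tile. So $G\gtrsim L^{-4}\gamma^2V^{3/2}/\sqrt\nu$, and the radius is $\lesssim L^{41}j^{3/2}/\gamma$.

*Case 3: the other tiles satisfy $\sum\varphi(\mathcal E_k)\ge V/16$.* With $\mathcal E=\sum_k\mathcal E_k$, we have $V/16\le2L^8\sqrt w\,\mathcal E/\gamma$. Hence
$$\gamma\mathcal E\sqrt{w/\nu}\ \ge\ z:=\frac{\gamma^2V}{32L^8\sqrt\nu}.$$
If $z\ge2L^8$, Lemma A.4 applies to $I=[0,\nu]$ and gives $G\gtrsim L^{-4}z^2$. If $z<2L^8$, we use the trivial radius $N$. Either way, the radius is $\lesssim L^{16}N/z^2\lesssim L^{80}j^2/\gamma^3$.

The total failure probability is $O(N^{-2})$. Since $\gamma\gtrsim\lambda/L^6$, Theorem 3 follows with $A=100$. ∎

**Proof of Corollary 4.** Coverage at $\tau_n$ implies $m\ge1-\alpha$, so $n\ge4$. Let $j_0=\lceil2m/(1-\alpha)\rceil\le n-2$. Take an oracle set $\mathcal C$ of expected size at most $3m/2$.

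At least $j_0$ indices $t\in[n-1]$ satisfy $0<|t-\tau_n|\le j_0$. One of them has $P_{n,\tau_n}(t\in\mathcal C)\le3(1-\alpha)/4$, whereas $P_{n,t}(t\in\mathcal C)\ge1-\alpha$. Thus (1) holds with $\delta=(1-\alpha)/4$ and $j\le j_0\lesssim m$, and Theorem 3 applies. If $N=n$ and $m>(1-\alpha)n/4$, the last assertion is trivial. ∎

### A.7 Proof of Theorem 5

Here $L=\log n$ and $\delta=(1-\alpha)/4$. Choose $\nu\asymp n$ so that the rate in A.4 is $\gamma=1$ at sample size $n$.

**The family.** For an integer $w\ge1$, let $q=\lceil C_0wL\rceil$, with $C_0$ large. Place $M=\lfloor\nu/(4wq)\rfloor$ disjoint *slots* of length $4wq$ in $[0,\nu]$. Divide the first half of each slot into $w$ *bins* of length $2q$.

Each bin has a coefficient $\sigma\in\{0,\pm1\}$. Let $f$ equal $\sigma/w$ on the left half of the bin and $-\sigma/w$ on the right half, and let $f=0$ outside the bins. Then $(1\pm f)/\nu$ are probability densities. Call a slot *full* if at least half of its coefficients are nonzero.

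**The oracle.** The oracle runs Algorithm 1 with a different dictionary, so it is distribution-free. For each slot, with coefficients $\sigma_1,\dots,\sigma_w$, and each reference point, it includes one atom, provided enough reference points follow. This atom starts at that point and takes the values $\sigma_1,-\sigma_1,\dots,\sigma_w,-\sigma_w$ on $2w$ consecutive runs of $q$ reference gaps. There are at most $n^2$ atoms.

Apply Bernstein's inequality for sums of exponentials, using $q/w\ge C_0L$. With probability $1-O(n^{-2})$, in every slot the atom that starts at the slot's first reference point has all its breakpoints within $q/8$ of the half-bin boundaries. In a full slot it then satisfies $\int fa\ge q/2$, so its value is at least $q/(16w)\ge768L$.

By Lemma A.2, the oracle's expected size is $\lesssim n/s$ when there are $s$ full slots. Let $\bar s=C_2n/m$, with $C_2$ large, and call $f$ *good* if it has at least $\bar s/2$ full slots. A good $f$ has oracle size at most $m$.

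**Two priors.** Let $c_0$ be a small constant.

- *Sparse prior, used if $\lambda^4L^5\le c_0m$.* Take $w=\lceil C_3\lambda^2L^2\rceil$, with $C_3$ large. Each slot is independently active with probability $\pi=\bar s/M\asymp\lambda^4L^5/m$, which is at most $1/2$. An active slot has independent uniform signs as its coefficients, and the other slots have zeros.
- *Dense prior, used otherwise.* Take $w=\lceil c_1\sqrt{m/L}\rceil$, with $c_1$ so small that $M\ge2\bar s$. This is possible because $m\ge CL$. Each bin is independently active with probability $\pi=1/2$, and then has a uniform sign.

Under either prior, the number of full slots is binomial with mean at least $\bar s$. By Chebyshev's inequality, $f$ is good with probability at least $1-\delta$.

**Nearby changepoints are indistinguishable.** Let $\bar P_t$ be the law of $X_1,\dots,X_N$ with the change at $t$, averaged over the prior. Consider three independent Poisson processes on $[0,\nu]$, with intensities
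$$\frac{BN}\nu(1+f),\qquad\frac{BN}\nu(1-f),\qquad\frac{Bj}\nu(1\pm f).$$
For a large constant $B$, subsampling turns the two choices of sign into $\bar P_{t+j}$ and $\bar P_t$, each within total variation $\delta/2$. Let $\mathsf H^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$, where $P_\pm$ are the prior-averaged laws of the processes. Then
$$\mathrm{TV}(\bar P_t,\bar P_{t+j})\le\delta+\mathsf H.$$

The laws $P_\pm$ factor over groups of $g$ bins, where $g=w$ for the sparse prior and $g=1$ for the dense prior. On one group, their densities relative to $f=0$ are $1-\pi+\pi\ell_\pm$, where $\ell_\pm$ is the likelihood ratio averaged over the signs. Put
$$a_1=\frac{4BNq}{\nu w^2}\asymp\frac{\lambda L}w,\qquad a_2=\frac{j}{2N}\,a_1 .$$
For Poisson processes of intensities $\zeta(1+f_1)$ and $\zeta(1+f_2)$, the product of the likelihood ratios relative to intensity $\zeta$ has null expectation $\exp(\zeta\int f_1f_2)$. Averaging over the signs gives
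$$\mathbb E_0(\ell_+-\ell_-)^2=2\big[\cosh^g(a_1+a_2)-\cosh^g(a_1-a_2)\big].$$
This is $\lesssim ga_1a_2$ when $4ga_1^2\le1$. Both densities are at least $1/2$, so in that case the group contributes $\lesssim\pi^2ga_1^2j/N$ to $\mathsf H^2$.

For the sparse prior, $4wa_1^2\le1$ by the choice of $C_3$. Hence
$$\mathsf H^2\lesssim\frac{M\pi^2j}N\asymp\frac{j\lambda^3L^5}{m^2}\lesssim\frac{jL^5}{\Phi(m,\lambda)} .$$

For the dense prior, revealing $f$ gives $\mathsf H^2\lesssim j/w^2$. If $a_1\le1/2$, summing over the $O(n/(wL))$ bins also gives $\mathsf H^2\lesssim j\lambda L/w^3$. If $a_1>1/2$, then $w\lesssim\lambda L$, and the second bound follows from the first. In the dense case $\Phi(m,\lambda)\lesssim m+L^{5/2}m^{3/2}/\lambda$, so again
$$\mathsf H^2\lesssim j\min\Big\{\frac Lm,\ \frac{\lambda L^{5/2}}{m^{3/2}}\Big\}\lesssim\frac{jL^5}{\Phi(m,\lambda)}.$$

**Conclusion.** For a small constant $c$, we have $\mathrm{TV}(\bar P_t,\bar P_{\tau_N})\le2\delta$ whenever $|t-\tau_N|\le j_0:=c\,\Phi(m,\lambda)/L^5$. Coverage gives $\bar P_t(t\in\mathcal C)\ge4\delta$. So, when the change is at $\tau_N$, each such $t$ satisfies
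$$\mathbb P(t\in\mathcal C\text{ and }f\text{ is good})\ge\delta .$$
There are at least $\min(N-1,j_0)$ such indices. Summing over them shows that some good $f$ has $\mathbb E|\mathcal C|\ge\delta\min(N-1,j_0)$. ∎
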